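# On the Rate Cost of Designing Distributed Quantizers for Classification in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ nodes that each quantize one feature so that a central node can classify, where each codeword covers at most $r$ intervals. Hanna et al. showed that minimizing the training loss of such a system is NP-hard. We ask how many extra bits per node remove this hardness. We give a polynomial-time design that comes within a factor $1+\epsilon$ of the optimal loss using $(1-1/K)\log(1+1/\epsilon)+\log(Kr)+4$ extra bits per node, for any dataset, rates and number of classes. Under the Small Set Expansion Hypothesis and P $\neq$ NP, the coefficient $1-1/K$ is optimal. For linearly separable data, the optimal coefficient is $1-1/(K-1)$. The dependence on $\epsilon$ is caused entirely by the fixed-rate constraint: time sharing between two efficiently designed systems matches the optimal loss with an average of $\log(Kr)+2$ extra bits per node.

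## I. Introduction

A quantizer that feeds a classifier should be judged by the number of wrong decisions it causes. Hanna, Ezzeldin, Sadjadpour, Fragouli and Diggavi [1] formulated the design of such quantizers from training data, when the features are observed at different nodes. To prevent memorization, they let each codeword cover at most $r$ connected regions. They proved that optimal design is NP-hard, even for linearly separable data, and proposed greedy and neural heuristics.

These hardness results hold the rates fixed, but a designer can often afford a slightly longer message. This suggests measuring the difficulty of the problem in bits:

*How many extra bits per node does a polynomial-time design need in order to come within a factor $1+\epsilon$ of the optimal loss?*

We call this number the *rate cost*. A natural guess is $\log(1/\epsilon)$, since making a well-placed grid $1/\epsilon$ times finer should make the position of its boundaries almost irrelevant. For two nodes, this guess is too large by a factor of two. The last bits of resolution are needed only inside one small box, and each node can refine its side of that box at a cost of one bit.

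**Contributions.** We determine the leading term of the rate cost for any number of scalar nodes. Our lower bounds assume P $\neq$ NP and the Small Set Expansion Hypothesis (SSEH), which is also used in [1].

- We propose a polynomial-time algorithm, Compand-and-Zoom (CZ), that uses $(1-1/K)\log(1+1/\epsilon)+\log(Kr)+4$ extra bits per node.
- We prove that, for fixed $K$ and $r$, this is optimal up to $\log\log(1/\epsilon)+O(1)$ bits. The terms $\log r$ and $\log K$ are each necessary as well.
- We show that linear separability is worth exactly one node: the coefficient becomes $1-1/(K-1)$.
- We show that under an average-rate constraint, $\log(Kr)+2$ extra bits suffice with no excess loss at all.

**Paper Organization.** Section II discusses earlier work and Section III defines the problem. Section IV states the results, and Section V presents and analyzes CZ. Section VI concludes. The reductions are in the Appendix.

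## II. Related Work

**Distributed quantization for classification.** The model and its NP-hardness are from [1]. That paper also gives a dynamic program for two nodes and linearly separable data, restricted to *on-the-line* quantizers, whose boundaries meet on the separating line. It gives no approximation guarantee for its general algorithms.

**Separating points by axis-parallel lines.** For $r=1$ and zero loss, the problem is known as optimal discretization. The number of boundaries can be approximated within a factor $K$ by rounding a linear program [2], [3]. Matching hardness was recently given for the more general problem of stabbing boxes [4]. Exact algorithms for two features appear in [5], [6]. These works require every pair of differently labeled points to be separated. In our setting the optimal loss is arbitrary, and the design must also choose which points to give up.

**Array partitioning.** The closest algorithms are those of Muthukrishnan, Poosala and Suel [7], [8]. They reweight candidate cuts iteratively to obtain bicriteria approximations for grid partitions with superadditive cell costs. An argument of this kind examines one resolution and leads to a rate cost of $\log(K/\epsilon)+O(1)$ for $r=1$. We regard that bound as known. We also use weights on candidate cuts, but we control all resolutions at once. This yields the smaller, optimal coefficient and the time-sharing result.

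**Companding and multilevel methods.** Companders are standard in high-rate quantization for known distributions and functions [9]. Ours is learned from data and analyzed at every rate. We search for it following the round-or-cut principle [10], with the usual analysis of projected gradient steps. Giving fine resolutions geometrically small weights is reminiscent of randomized multilevel Monte Carlo [11].

**Hardness of approximation.** SSEH was introduced in [12]. Our reductions start from results on dense subhypergraphs [13], bicliques [14] and partite vertex cover [15]. Our parity gadget is a higher-dimensional version of the XOR example in [1].

## III. Notation and Problem Formulation

Logarithms are in base two, and $[a:b]=\{a,\dots,b\}$. There are $K\ge2$ nodes, and node $k$ observes a feature $x_k\in\mathbb R$. The input consists of a dataset $\{(\mathbf x^{(i)},y^{(i)})\}_{i=1}^N$, with rational features and labels in $\mathcal Y$, and positive integer budgets $M_k=2^{R_k}$.

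An encoder of rate $R_k$ is a map on $\mathbb R$ with at most $2^{R_k}$ outputs. It is *$r$-bin* if the preimage of each output is a union of at most $r$ intervals, and *single-bin* if $r=1$. A system consists of $K$ encoders and a decoder.

As in [1], the decoder can obtain any label from the pretrained classifier by feeding it a suitable point. We therefore treat the decoder as a map from messages to labels. The best decoder takes a majority vote among the training points with the same messages [1, Lemma 1].

For $C\subseteq[1:N]$, let
$$e(C)=\min_{c\in\mathcal Y}\,\bigl|\{i\in C:y^{(i)}\ne c\}\bigr|.$$
Encoders partition $[1:N]$ into *cells* of points with the same messages. If $\mathcal P$ is this partition, the loss under the best decoder is $\frac1N\sum_{C\in\mathcal P}e(C)$. Refining a partition never increases the loss, because
$$e(C\cup C')\ge e(C)+e(C')\quad\text{for disjoint }C,C'.\tag{1}$$
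We write $\mathcal L^\star=e^\star/N$ for the smallest loss of an $r$-bin system with rates $R_1,\dots,R_K$.

**Definition 1 (Rate cost).** Fix $K$, $r$ and $\epsilon>0$. A number $\Delta\ge0$ is *achievable* if some deterministic polynomial-time algorithm returns, on every input, an $r$-bin system with rates at most $R_k+\Delta$ and loss at most $(1+\epsilon)\mathcal L^\star$. The *rate cost* $\Delta(K,r,\epsilon)$ is the infimum of the achievable numbers. We define $\Delta_{\rm sep}(K,r,\epsilon)$ in the same way for two-class, linearly separable datasets.

These quantities cover problems (P1)–(P4) of [1] when each node has one feature.

## IV. On the Rate Cost of Polynomial-Time Design

### A. Achievable rates

**Theorem 1.** *Let $d=K$. If $K\ge3$ and the data are linearly separable, one may instead take $d=K-1$. The following can be computed in polynomial time, even when $K$, $|\mathcal Y|$, $r$ and $\epsilon$ are part of the input.*

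*(a) A single-bin system with loss at most $(1+\epsilon)\mathcal L^\star$ in which node $k$ has rate at most*
$$R_k+\Big(1-\frac1d\Big)\log\Big(1+\frac1\epsilon\Big)+\log(Kr)+4 .$$

*(b) Two single-bin systems and a periodic schedule for using them such that, averaged over a period, the loss is at most $\mathcal L^\star$ and the rate of node $k$ is at most $R_k+\log(Kr)+2$.*

The proof is given in Section V.

### B. Hardness of using fewer bits

**Theorem 2.** *Assume P $\ne$ NP. The following hold already for two classes.*

*(a) Under SSEH, for every $d\ge2$ there is a constant $c'_d$ such that, for all $r$ and all sufficiently small $\epsilon$,*
$$\min\{\Delta(d,r,\epsilon),\ \Delta_{\rm sep}(d+1,r,\epsilon)\}\ \ge\ \Big(1-\frac1d\Big)\log\frac1\epsilon-\log\log\frac1\epsilon-\log r-c'_d .$$

*(b) Under SSEH, $\Delta(K,r,\epsilon)\ge\log r$ for all $K\ge2$, $r\ge1$ and $\epsilon>0$.*

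*(c) $\Delta(K,r,\epsilon)\ge\log(K-3)-\log r-2$ for all $K\ge5$, $r\ge1$ and $\epsilon>0$.*

*Proof.* We reduce from densest subhypergraph for (a), and from balanced biclique for (b). Part (c) is a direct consequence of the known hardness of partite vertex cover. The details are in the Appendix. ∎

**Remark 1.** The second item of [1, Theorem 1] states that, for single-bin encoders, the smallest alphabet size is hard to approximate within nearly $\sqrt N$. The reduction there concerns zero loss and gives $2^R=3|V_1|-W$, where $W$ is the size of a biclique. A multiplicative gap in $W$ does not pass through this identity. Indeed, Theorem 1(a) with $\epsilon=1$ gives a constant factor at zero loss, as does the rounding in [2]. The NP-hardness claims of [1] are not affected by this observation.

### C. Optimal quantizer for two nodes and separable data

The remaining case, $d=1$, follows by extending the dynamic program of [1] beyond on-the-line quantizers.

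**Lemma 1.** *For $K=2$ and linearly separable data, an optimal single-bin system can be found in polynomial time. Hence $\Delta_{\rm sep}(2,r,\epsilon)\le\log r$.*

*Proof.* Find a strictly separating line that is parallel to neither axis. After an affine change of each feature, this line is $x_1=x_2$. Let $s_1<\dots<s_p$, with $p\le2N$, be the values taken by either feature, and choose $s_0<s_1$. We may assume that each encoder partitions $(s_0,s_p]$ into intervals of the form $(s_a,s_b]$.

A cell $I_1\times I_2$ with $I_1\cap I_2=\emptyset$ lies on one side of the line and causes no errors. The intersecting pairs $(I_1,I_2)$ are ordered from left to right by their intersections. To pass from one pair to the next, we replace the interval that ends first by its successor. We replace both if they end together.

Form an acyclic graph with these transitions on the $O(N^6)$ states $(I_1,I_2,b_1,b_2)$, where $b_k\le\min(M_k,2N)$ counts the intervals node $k$ has used. Charge each state the number of errors in $I_1\times I_2$. Systems correspond to paths that begin with both intervals starting at $s_0$ and $b_1=b_2=1$, and finish with both intervals ending at $s_p$. A shortest such path is optimal.

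Finally, every $r$-bin encoder with $M_k$ outputs is refined by a single-bin encoder with at most $rM_k$ outputs. This gives the second claim. ∎

Theorems 1 and 2 and Lemma 1 together answer the question in Section I.

**Corollary 1.** *Assume SSEH and P $\ne$ NP. For fixed $K\ge2$ and $r\ge1$, as $\epsilon\to0$,*
$$\Delta(K,r,\epsilon)=\frac{K-1}{K}\log\frac1\epsilon+O\Big(\log\log\frac1\epsilon\Big),$$
$$\Delta_{\rm sep}(K,r,\epsilon)=\frac{K-2}{K-1}\log\frac1\epsilon+O\Big(\log\log\frac1\epsilon\Big).$$

## V. Compand-and-Zoom (CZ) Quantizer

CZ first learns a monotone map, or *compander*, for each feature. It then quantizes the companded features uniformly, except in one window per node, where it uses a finer step.

### A. Companders and levels

Replace each feature value by its rank among the distinct values of that feature, so that $x^{(i)}_k\in[1:N]$. A partition of the ranks into intervals extends to a single-bin encoder on $\mathbb R$. Let $m_k=\min(rM_k,N)$, and let
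$$\mathcal W=\Big\{w\in\mathbb R_{\ge0}^{K\times(N-1)}:\ \sum_g w_{k,g}\le m_k-1\ \text{ for all }k\Big\}.$$
We think of $w_{k,g}$ as a fractional boundary between ranks $g$ and $g+1$ at node $k$.

Fix an optimal $r$-bin system. Set $w^\star_{k,g}=1$ if ranks $g$ and $g+1$ both occur at node $k$ and receive different outputs, and set $w^\star_{k,g}=0$ otherwise. Encoder $k$ changes its output at most $rM_k-1$ times along the line, so $w^\star\in\mathcal W$.

Each $w\in\mathcal W$ defines the companders
$$\varphi_k(a)=\sum_{g<a}w_{k,g}\in[0,m_k).$$
At *level* $j\ge1$, node $k$ divides $[0,m_k)$ into $Km_k2^j$ half-open intervals of length $1/(K2^j)$ and reports the one containing $\varphi_k(x_k)$. Its rate is at most $R_k+\log(Kr)+j$.

Let $\mathcal P_j$ be the resulting partition into nonempty cells, and let $e_j=\sum_{C\in\mathcal P_j}e(C)$. The partitions are nested, so $e_1\ge e_2\ge\cdots$. For an integer $J\ge1$, define
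$$\Phi_J(w)=\sum_{j=1}^J2^{-j}e_j .$$
Our first goal is to find $w$ with $\Phi_J(w)\le e^\star$.

### B. Learning the companders

For a nonempty $C\subseteq[1:N]$ and $u\in\mathcal W$, let $u(C)$ be the sum of $u_{k,g}$ over all $(k,g)$ with
$$\min_{i\in C}x_k^{(i)}\le g<\max_{i\in C}x_k^{(i)}.$$
This is the total weight of the boundaries that cut $C$.

Given $w$ and its partitions, define for $C\in\mathcal P_j$
$$a_j(C)=e(C)-\sum_{C'\in\mathcal P_{j+1},\,C'\subseteq C}e(C')\quad(j<J),\qquad a_J(C)=e(C).$$
These numbers are nonnegative by (1), and their sum is $e_1\le N$. Consider the affine function
$$A_w(u)=\sum_{j=1}^J\sum_{C\in\mathcal P_j}a_j(C)\,\bigl(1-u(C)\bigr).$$

**Lemma 2.** *For every $w\in\mathcal W$, we have $A_w(w^\star)\le e^\star$ and $A_w(w)\ge\Phi_J(w)$.*

*Proof.* The pairs $(j,C)$ with $j\le J$ and $C\in\mathcal P_j$ form a forest, in which $(j+1,C')$ is a child of $(j,C)$ if $C'\subseteq C$. The coefficients $a$ in the subtree rooted at $(j,C)$ sum to $e(C)$.

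Call $(j,C)$ *uncut* if $w^\star(C)=0$. Every other pair has $w^\star(C)\ge1$ and contributes at most zero to $A_w(w^\star)$. Descendants of uncut pairs are uncut. Hence $A_w(w^\star)\le\sum e(C)$, where the sum is over the topmost uncut pairs. Their sets $C$ are disjoint. On each of them the optimal system sends constant messages, and so makes at least $e(C)$ errors. This proves the first inequality.

If $C\in\mathcal P_j$, each $\varphi_k$ varies by less than $1/(K2^j)$ on $C$. Therefore $w(C)\le2^{-j}$, and
$$A_w(w)\ge\sum_{j<J}(1-2^{-j})(e_j-e_{j+1})+(1-2^{-J})e_J=\sum_{j=1}^J2^{-j}e_j .\qquad∎$$

Thus, whenever $\Phi_J(w)>e^\star$, the function $A_w$ reveals a direction that points towards the unknown $w^\star$.

**Lemma 3.** *In time polynomial in $N$, $K$ and $2^J$, one can find $w\in\mathcal W$ such that*
$$\sum_{j=1}^J2^{-j}e_j\le e^\star.\tag{2}$$

*Proof.* Let $b_w=-\nabla A_w$. Its entries lie in $[0,N]$, so $\|b_w\|^2\le KN^3$. Put $\eta=2^{-J}/(KN^3)$, start from $w=0$, and iterate
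$$w\leftarrow\Pi_{\mathcal W}(w+\eta b_w),\tag{3}$$
where $\Pi_{\mathcal W}$ is the Euclidean projection onto $\mathcal W$.

Suppose an iterate $w$ violates (2). Both sides of (2) are multiples of $2^{-J}$, so Lemma 2 gives
$$\langle b_w,w^\star-w\rangle=A_w(w)-A_w(w^\star)\ge2^{-J}.$$
Projection does not increase the distance to $w^\star$. The step therefore decreases $\|w-w^\star\|^2$ by at least
$$2\eta2^{-J}-\eta^2KN^3=\frac{4^{-J}}{KN^3}.$$
Initially $\|w-w^\star\|^2<KN$. Hence one of the first $K^2N^44^J$ iterates satisfies (2). We return the iterate with the smallest $\Phi_J$, which does not require knowing $e^\star$.

All steps can be carried out exactly. The projection replaces the entries $v_g$ of row $k$ by $\max(v_g-\tau,0)$. Here either $\tau=0$, or $\tau=(\sum_{g\in S}v_g-m_k+1)/|S|$ for a set $S$ found by sorting. The common denominator of a row thus grows by a factor of at most $N/\eta$ per step, and all numbers have polynomial length. ∎

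Since the $e_j$ are nonincreasing, (2) already gives $e_J\le e^\star/(1-2^{-J})$. This is the single-resolution bound from Section II. We now obtain the same guarantee with about $J/d$ fewer bits.

### C. Zooming

Fix $w$ satisfying (2). Let $d\ge2$ be as in Theorem 1, and set
$$T=\max\Big\{0,\Big\lfloor\frac{J-1}{d}\Big\rfloor-1\Big\},\qquad s=J-T.\tag{4}$$
Then $T\le s$ and $1\le s\le(1-1/d)J+2$.

For $t\in[1:T]$, divide each range $[0,m_k)$ into $2^t$ equal half-open *windows*. Since $t\le s$, each window is a union of level-$s$ intervals. A *$t$-box* is a product of one window per node. It is *mixed* if it contains companded training points with different labels.

**Lemma 4.** *At most $2^{(t+1)d}$ of the $t$-boxes are mixed.*

*Proof.* There are $2^{tK}$ boxes in total, which settles the case $d=K$.

Now let $d=K-1$, and suppose that the label is $1$ exactly when $\langle\theta,\mathbf x\rangle>b$ in the original coordinates. Index the boxes by $\beta\in[1:2^t]^K$, reversing the order on each axis with $\theta_k<0$. Suppose $\beta'$ exceeds $\beta$ in every coordinate. The companders are monotone, so $\langle\theta,\mathbf x'\rangle\ge\langle\theta,\mathbf x\rangle$ for all training points $\mathbf x$ in $\beta$ and $\mathbf x'$ in $\beta'$. If $\beta$ is mixed, then every point in $\beta'$ has label $1$.

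Each diagonal $\{\beta+i(1,\dots,1):i\in\mathbb Z\}$ therefore contains at most one mixed box. Every diagonal starts at a box with some coordinate equal to $1$. So there are at most $K2^{t(K-1)}\le2^{(t+1)(K-1)}$ diagonals. ∎

To *zoom* on a $t$-box $Z$, each node uses level $s+t$ inside its window and level $s$ outside it. The window contains $Km_k2^s$ intervals of level $s+t$. Node $k$ therefore uses at most $2Km_k2^s$ intervals in total.

The zoomed partition refines $\mathcal P_s$ and agrees with $\mathcal P_{s+t}$ inside $Z$. By (1), it makes at most $e_s-G(t,Z)$ errors, where
$$G(t,Z)=\sum_{C\in\mathcal P_s\text{ in }Z}e(C)-\sum_{C\in\mathcal P_{s+t}\text{ in }Z}e(C)\ \ge0 .$$

**Algorithm 1 (CZ).**

1. Replace $\epsilon$ by $\max\{\epsilon,1/(N+1)\}$. Set $J=\lceil\log(1+1/\epsilon)\rceil$, and define $T$ and $s$ by (4).
2. Compute $K^2N^44^J$ iterates of (3), and keep the one with the smallest $\Phi_J$.
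3. If $T=0$, return the level-$s$ encoders. Otherwise, zoom on the box that maximizes $G(t,Z)$ over all $t\in[1:T]$ and all nonempty $t$-boxes $Z$.

*Proof of Theorem 1(a).* The replacement in Step 1 is harmless. Error counts are integers, and $(1+\frac1{N+1})e^\star<e^\star+1$.

Let $G$ be the maximum in Step 3, with $G=0$ if $T=0$. For each $t$, the gains $G(t,Z)$ sum to $e_s-e_{s+t}$, and only mixed boxes have positive gain. By Lemma 4,
$$e_{s+t}\ge e_s-2^{(t+1)d}\,G .$$
Also $e_j\ge e_s$ for $j\le s$. Substituting these bounds into (2) gives
$$e^\star\ge(1-2^{-J})\,e_s-G\sum_{t=1}^T2^{(t+1)d-s-t}.$$
The exponents in this sum are integers, are at least $-J$, and increase strictly with $t$. If $T\ge1$, the last one is $(T+1)d-J\le-1$. The sum is therefore at most $1-2^{-J}$, and
$$e_s-G\le\frac{e^\star}{1-2^{-J}}\le(1+\epsilon)\,e^\star .$$
The rate of node $k$ is at most $R_k+\log(Kr)+s+1$, and $s\le(1-1/d)\log(1+1/\epsilon)+3$. ∎

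**Complexity of CZ.** Step 1 ensures that $2^J\le2(N+2)$, so Step 2 performs $O(K^2N^6)$ iterations. For each $t$, at most $N$ boxes are nonempty. The decoder stores a majority label for at most $N$ cells and uses a default label elsewhere. We have not tried to optimize the running time.

### D. Time sharing

*Proof of Theorem 1(b).* Apply Lemma 3 with the smallest $J$ such that $2^J>4N$. Put $\delta_j=e_j-e^\star$, which is an integer. By (2),
$$\sum_{j=1}^J2^{-j}\delta_j\le2^{-J}e^\star<\tfrac14.\tag{5}$$
We claim that $(j-2)\delta_1+\delta_j\le0$ for some $j\in[2:J]$. Otherwise all these integers are at least $1$, and in particular $\delta_1\ge\delta_2\ge1$. Since $\sum_{j\ge2}(j-2)2^{-j}=\frac12$, we would have
$$\sum_{j=1}^J2^{-j}\delta_j\ge\sum_{j=2}^J2^{-j}\bigl((j-2)\delta_1+\delta_j\bigr)\ge\tfrac14,$$
which contradicts (5).

Choose $j\in[2:J]$ to minimize $((j-2)e_1+e_j)/(j-1)$. By the claim, the minimum is at most $e^\star$. In each period of $j-1$ samples, use level $j$ once and level $1$ on the other $j-2$ samples. The average loss is at most $\mathcal L^\star$. The average level is $(j+j-2)/(j-1)=2$, which gives the rate bound. ∎

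**Remark 2.** The schedule needs only a common clock, and each sample is still encoded on its own, without delay. Its peak rate may grow with $N$, which is why it does not contradict Theorem 2(a).

## VI. Conclusions

A number of extra bits that does not depend on the dataset suffices to design near-optimal distributed quantizers in polynomial time. At fixed rate, under SSEH and P $\ne$ NP, the leading term of this number is exactly $(1-1/K)\log(1/\epsilon)$. For linearly separable data, $K$ is replaced by $K-1$. With time sharing, the dependence on $\epsilon$ disappears.

Our bounds leave a gap of $\log\log(1/\epsilon)$ bits. We have shown that the terms in $\epsilon$, $r$ and $K$ are necessary separately, but not that their sum is. Nodes that observe several features are covered only when each feature has its own quantizer and budget.

## Appendix: Proof of Theorem 2

SSEH [12] states that for every $\eta>0$ there is a $\delta>0$ for which the following is NP-hard. Given a regular weighted graph, distinguish whether some set containing a $\delta$ fraction of the vertices has edge expansion at most $\eta$, or all such sets have expansion at least $1-\eta$. We use it only through Facts 1 and 2.

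Throughout, $\Delta$ is an achievable number and $\lambda=2^\Delta\ge1$.

### A. Dependence on $\epsilon$

For a hypergraph on $V$ and a set $S\subseteq V$, let $\operatorname{ind}(S)$ be the fraction of hyperedges contained in $S$.

**Fact 1** ([13, Theorem 1.3]). *Assume SSEH. For every $d\ge2$ there are $c_d,C_d>0$ such that, for every fixed $0<\mu<2^{-d}$, it is NP-hard to distinguish the following cases for a hypergraph of arity $d$.*

- *YES: some $S$ with $|S|\le\mu|V|$ has $\operatorname{ind}(S)\ge c_d\,\mu/\log(1/\mu)$.*
- *NO: every such $S$ has $\operatorname{ind}(S)\le C_d\,\mu^d$.*

Let $\mu$ be the smallest integer power of two that is at least $(2/c_d)\,\epsilon\log(1/\epsilon)$. For small $\epsilon$ we have $\epsilon\le\mu<2^{-d}$, so the YES value is at least $2\epsilon$. Write $V=[0:n-1]$ and $h=\lfloor\mu n\rfloor$. We may assume $h\ge2d$, since otherwise $n$ is bounded.

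**Construction.** Put $\xi_k(v,\sigma)=(d+2)\,n^{k-1}v+\sigma$, and order each hyperedge as $(v_1,\dots,v_d)$. The *gadget* of this hyperedge has one point for each $\boldsymbol\sigma\in\{0,1\}^d$, given by
$$x_k=\xi_k(v_k,\sigma_k)\quad(k\le d),\qquad y=(\sigma_1+\dots+\sigma_d)\bmod2 .$$
For the separable problem, add a node that observes
$$x_{d+1}=x_1+\dots+x_d+y-\tfrac12 .$$
The hyperplane $x_{d+1}=x_1+\dots+x_d$ then separates the classes. Give every node the budget $2h$.

The construction has two properties. Say that node $k\le d$ *splits* $v$ if it gives different outputs on $\xi_k(v,0)$ and $\xi_k(v,1)$.

1. Suppose that some node $k\le d$ does not split $v_k$, and that node $d+1$, if present, is constant on the gadget. Flipping $\sigma_k$ then pairs points with equal messages and opposite labels. Every decoder errs on exactly half of this gadget.
2. On the gadget, $x_{d+1}$ lies in $(d+2)\nu+[-\frac12,d+\frac12]$, where $\nu=\sum_kn^{k-1}v_k$. These ranges are disjoint for distinct tuples.

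**YES case.** Take $S$ with $|S|=h$ and $\operatorname{ind}(S)\ge2\epsilon$. At each node $k\le d$, place a boundary at $\xi_k(v,\sigma)+\frac12$ for every $v\in S$ and $\sigma\in\{0,1\}$, omitting the largest one. Let node $d+1$, if present, be constant.

Node $k\le d$ has $2h$ intervals and splits exactly the vertices of $S$. Number its intervals from zero. For $v\in S$, the interval containing $\xi_k(v,\sigma)$ then has parity $\sigma$. The decoder that outputs the parity of the sum of these $d$ indices is correct on the gadget of every hyperedge inside $S$.

By Property 1, $\mathcal L^\star\le(1-2\epsilon)/2$. The algorithm therefore returns a system with loss at most $(1+\epsilon)(1-2\epsilon)/2<(1-\epsilon)/2$.

**NO case.** Consider any $r$-bin system with at most $2\lambda h$ outputs per node. Each encoder changes its output at most $2\lambda rh$ times along the line. Hence each node $k\le d$ splits at most $2\lambda rh$ vertices. By Property 2, node $d+1$ is nonconstant on the gadgets of at most $2\lambda rh$ distinct tuples.

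Let $U$ consist of all split vertices and all vertices of these tuples. Then $|U|\le4d\lambda rh$. By Property 1, the loss is at least $(1-\operatorname{ind}(U))/2$.

If $|U|>h$, a random $h$-element subset of $U$ contains any given hyperedge of $U$ with probability at least $((h-d)/|U|)^d\ge(8d\lambda r)^{-d}$. It follows that
$$\operatorname{ind}(U)\le C_d\,(8d\lambda r\mu)^d .$$
This bound also holds when $|U|\le h$.

If the right side were at most $\epsilon$, every such system would have loss at least $(1-\epsilon)/2$. The algorithm would then distinguish the two cases. Thus
$$\lambda>\frac{(\epsilon/C_d)^{1/d}}{8dr\mu}.$$
Since $\mu<(4/c_d)\,\epsilon\log(1/\epsilon)$, taking logarithms proves (a). ∎

### B. Dependence on $r$

**Fact 2** ([14, Lemma 9]). *Assume SSEH. For every $\delta>0$, it is NP-hard to distinguish the following cases for a bipartite graph with sides $V_1,V_2$ of size $n$.*

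- *YES: there is a biclique with $(\frac12-\delta)n$ vertices on each side.*
- *NO: there is no biclique with $\delta n$ vertices on each side.*

It suffices to treat $K=2$, since further nodes can observe a constant. Suppose that $\lambda<r$. Set $\zeta=(1-\lambda/r)/3$, and choose an integer $D$ with $\lambda(2/3)^D\le\zeta$. Put $\delta=\zeta/(2Dr)\le1/6$ and $\Lambda=[1:D]\times[1:r]$.

Fix an integer $P$ and a map $\psi:[1:P]^2\to\Lambda^2$ that takes every value on every product $A\times B$ with $|A|,|B|\ge\delta P$. A random map fails with probability at most
$$4^P|\Lambda|^2\bigl(1-|\Lambda|^{-2}\bigr)^{\delta^2P^2},$$
so such a map exists for large $P$. None of these choices depends on $n$.

**Construction.** Node $k$ has one *group* for each $(\mathbf v,p)\in V_k^D\times[1:P]$. This group consists of the *main symbols* $(\mathbf v,p,\mathbf a)$ with $\mathbf a\in[1:r]^D$. Each node thus has $n_0=n^DPr^D$ main symbols.

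Each node also has $\ell=\lceil\log(n^DP)\rceil$ *auxiliary symbols*, and its groups receive distinct $\ell$-bit names. Represent the symbols of each node by distinct integers. The dataset has two types of points.

1. Pair each main symbol of either node with the $j$-th auxiliary symbol of the other node, for every $j\le\ell$. The label is the $j$-th bit of the name of the main symbol's group.
2. Consider main symbols $(\mathbf u,p,\mathbf a)$ of node 1 and $(\mathbf v,q,\mathbf b)$ of node 2, and write $\psi(p,q)=((i,\alpha),(j,\beta))$. Suppose that $u_i$ and $v_j$ are not adjacent. Include this pair with label $0$ if $a_i=\alpha$ and $b_j=\beta$. Include it with label $1$ if $a_i\ne\alpha$ and $b_j\ne\beta$.

Both budgets are $M=\lfloor n_0(1/r+(2/3)^D)\rfloor+\ell$. For large $n$ we have $\lambda\ell\le\zeta n_0$, and therefore $\lambda M\le(1-\zeta)n_0$.

**YES case.** Let $S_1,S_2$ form a biclique with $|S_k|\ge n/3$. Node $k$ sends its symbol in full, with one exception. If the symbol is $(\mathbf v,p,\mathbf a)$ and some $v_i$ lies in $S_k$, the node erases $a_i$ for the first such $i$.

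At most a $(2/3)^D$ fraction of the groups have no erasure, so there are at most $M$ outputs. Each output is shared by at most $r$ symbols. Rounding each real number to a nearest symbol thus gives an $r$-bin encoder.

Two points with the same messages have the same type and involve the same groups and auxiliary symbols. For type 1, their labels agree. For type 2, different labels would require both $a_i$ and $b_j$ to be erased. Then $u_i\in S_1$ and $v_j\in S_2$ would be adjacent, which is excluded. Hence $\mathcal L^\star=0$, and the algorithm returns a system with zero loss.

**NO case.** Suppose that some system has zero loss and at most $(1-\zeta)n_0$ outputs per node. The points of type 1 force different groups of a node to use disjoint sets of outputs. Hence at least a $\zeta$ fraction of the groups of node 1 contain two symbols $\mathbf a\ne\mathbf a'$ with the same output.

For each such group, choose $(i,\alpha)\in\Lambda$ with $a_i=\alpha\ne a'_i$. Some pair $(i,\alpha)$ is chosen by at least a $\zeta/(Dr)=2\delta$ fraction of all groups. Call these groups *marked*.

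For $u\in V_1$, let $A_u$ be the set of $p$ for which some marked group $(\mathbf u,p)$ has $u_i=u$. At least a $2\delta$ fraction of the pairs $(u,p)$ satisfy $p\in A_u$. Therefore $S_1=\{u:|A_u|\ge\delta P\}$ has at least $\delta n$ elements. Define $(j,\beta)$, the sets $B_v$, and $S_2$ in the same way for node 2.

Take $u\in S_1$ and $v\in S_2$. There are $p\in A_u$ and $q\in B_v$ with $\psi(p,q)=((i,\alpha),(j,\beta))$. The corresponding marked groups contain merged symbols $\mathbf a,\mathbf a'$ and $\mathbf b,\mathbf b'$ with $a_i=\alpha\ne a_i'$ and $b_j=\beta\ne b'_j$. If $u$ and $v$ were not adjacent, then $(\mathbf a,\mathbf b)$ and $(\mathbf a',\mathbf b')$ would give training points with equal messages and different labels.

So $S_1,S_2$ form a biclique, contradicting the NO case. The algorithm therefore returns zero loss exactly in the YES case, which contradicts Fact 2. This proves (b). ∎

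### C. Dependence on $K$

**Fact 3** ([15]). *For $d\ge4$ and every $\eta>0$, minimum vertex cover in $d$-uniform $d$-partite hypergraphs, with the partition given, is NP-hard to approximate within $\frac d2-1+\frac1{2d}-\eta$.*

Let $d=K-1$, and number the vertices of each part by integers. For the $a$-th hyperedge $(v_1,\dots,v_d)$ and each $\sigma\in\{0,1\}$, include the point $(2v_1+\sigma,\dots,2v_d+\sigma,a)$ with label $\sigma$. The budget of node $K$ is the number of hyperedges.

Suppose that a minimum cover has size $\tau$, with $\tau_k$ vertices in part $k$. Since $d$ is fixed, we can try all values of $(\tau_1,\dots,\tau_d)$, and we can solve the case $\tau<d$ by enumeration. Give node $k\le d$ the budget $\tau_k+1$. If node $K$ sends $a$, then boundaries at $2v+\frac12$ for the cover vertices give zero loss.

The algorithm therefore returns a system with zero loss. The vertices $v$ for which the corresponding node distinguishes $2v$ from $2v+1$ form a cover. Its size is at most $\lambda r(\tau+d)\le2\lambda r\tau$. Fact 3 gives $2\lambda r\ge(K-3)/2$, which proves (c). ∎
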